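# A New Family of Limit Laws for the Nonparametric MLE from Interval-Private Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a progressive interval-privacy survey, a respondent narrows an interval around a private value one question at a time and may stop at any point. The population distribution is then estimated by the nonparametric maximum likelihood estimator (NPMLE). We find the limit distribution of its error at an interior point. Suppose that the values have a positive Lipschitz density on $[0,1]$, each threshold is uniform on the current interval, and each question is answered with probability $q\in(0,1/2)$, independently of the value. Then $n^{1/(3-2q)}$ times the error converges to a multiple of a random variable $Z_{2q}$. For $0<\alpha<1$, we define $Z_\alpha$ through a likelihood problem for a Poisson process of intervals on the whole line, and we prove that this problem has a unique solution. Under explicit regularity conditions, the same $Z_\alpha$ arises for every mechanism whose density of intervals of length $r$ behaves like $r^{-\alpha}$. Its tails are $\exp\{-\Theta(x^{3-\alpha})\}$, so its law is neither Gaussian nor Chernoff's. It is symmetric and has a density, which gives asymptotically exact confidence intervals that need no knowledge of $q$ or $\alpha$.

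**Index Terms**—interval censoring, interval privacy, limit distribution, nonparametric maximum likelihood, Poisson process, progressive survey.

## I. Introduction

Interval privacy, introduced by Ding and Ding [1], protects a sensitive number by recording only a random interval that contains it. One of its distinctive features is that respondents control the resolution. In a progressive survey, each answer cuts the current interval in two, and the respondent decides whether to take another question. The collector ends up with many wide intervals and a few very narrow ones.

The population distribution is estimated by the NPMLE. Ding and Ding prove its consistency for a class of mechanisms with a fixed number of anchor points, and they observe in a field study that progressive questions reduce its error. To attach error bars to the estimate, one needs the distribution of that error. The classical theory offers two candidates. Chernoff's law appears with one threshold, or with two thresholds that stay apart [2], [3]. The Gaussian law appears when a positive fraction of the values is observed exactly [4].

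We show that progressive surveys can lead to neither. On the scale of the estimation error, the number of comparably narrow intervals near a given point stays of order one, yet these intervals carry a fixed share of the information. They therefore do not average out, and the likelihood does not become quadratic.

Our contributions are the following. They all concern an interior point of a distribution with a positive Lipschitz density on $[0,1]$.

- For each $\alpha\in(0,1)$, we construct an NPMLE for a Poisson process of intervals on $\mathbb R$ and prove that it is unique under a growth condition. Its value at the origin is $Z_\alpha$.
- We prove that $Z_\alpha$ is the limit of the normalized error for every mechanism of index $\alpha$ (Definition 1), with an explicit scale and a polynomial speed of convergence. The class includes progressive surveys with uniform thresholds and independent geometric stopping, provided that the continuation probability is below $1/2$.
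- We determine the tail exponent of $Z_\alpha$, show that it is symmetric with a density, and deduce confidence intervals that are valid throughout this class.

Section II describes the mechanisms and Section III states the results. Section IV discusses earlier work and Section V concludes. The Appendix proves the theorems from three lemmas, which are proved in the Supplementary Document.

## II. Interval Mechanisms with Narrow Intervals

### A. Notation

The raw data $Y_1,\dots,Y_n\in(0,1]$ are i.i.d. with distribution function $F$. Throughout, the density $f$ is Lipschitz and bounded away from zero. For $S=(u,v]$ and any function $\varphi$, write $|S|=v-u$ and $\varphi(S)=\varphi(v)-\varphi(u)$. For a measure $m$ on intervals, $m[X;\mathcal A]$ is the integral of $X(S)$ over $\mathcal A$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when both directions hold. Constants may change from line to line.

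For each respondent, a mechanism draws a partition of $(0,1]$ into finitely many intervals, independently of $Y$, and records the cell containing $Y$. Let $\nu(\mathcal A)$ be the expected number of cells in $\mathcal A$. The recorded interval has law $P(dS)=F(S)\nu(dS)$, and
$$\nu\{S:x\in S\}=1\quad\text{for all }x\in(0,1].\tag{1}$$
An NPMLE $\hat F_n$ is any measurably chosen distribution function on $(0,1]$ that maximizes $\sum_i\log \hat F_n(S_i)$.

### B. The Index of a Mechanism

**Definition 1 (Index).** A mechanism has index $\alpha\in(0,1)$ at $y\in(0,1)$, with constant $\kappa>0$, if the following holds. Apart from a possible atom at $(0,1]$, the measure $\nu$ has positive densities $h(u,v)$ on interior intervals, $h_0(v)$ on intervals $(0,v]$, and $h_1(u)$ on intervals $(u,1]$. These satisfy three conditions.

**Size condition**: For some $\beta\in[0,3/2-\alpha]$,
$$h(u,v)\asymp\{v(1-u)\}^{-\beta}(v-u)^{-\alpha},\qquad h_0(x)+h_1(1-x)\lesssim x^{-1/2}.$$

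**Regularity condition**: The endpoints of an interval cut $(0,1]$ into two or three pieces. If two intervals of the same kind have corresponding pieces whose lengths agree within a factor $e^z$, then their densities agree within a factor $e^{Cz}$.

**Local condition**: For some $\gamma>0$, as $u,v\to y$,
$$h(u,v)(v-u)^\alpha=\kappa+O\big((|u-y|+|v-y|)^\gamma\big).$$

Only $\alpha$ and $\kappa$ will enter the limit. The first two conditions keep distant parts of the mechanism from biasing the estimate at $y$.

### C. Examples

**Example 1 (Progressive Survey).** Start from $(0,1]$. At each round the respondent stops with probability $1-q$, independently of everything else. Otherwise a threshold is drawn uniformly from the current interval, and the part containing $Y$ is kept. This is the uniform splitting scheme of [1, Sec. IV-C] with a geometric number of rounds. To allow for different privacy sensitivities, the continuation probability may be drawn from finitely many values, independently of $Y$. In that case $q$ denotes the largest value and $\pi>0$ its probability.

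**Example 2 (One Question with Three Options).** Use the Case-II mechanism whose anchors $U<V$ have density $(1-\alpha)(2-\alpha)(v-u)^{-\alpha}$.

**Proposition 1.** *Let $y\in(0,1)$. If $0<q<1/2$, Example 1 has index $2q$ at $y$, with*
$$\kappa=\pi(1-q)\frac{\Gamma(1+2q)}{\Gamma(q)^2}\{y(1-y)\}^{q-1}.$$
*If $0<\alpha<1$, Example 2 has index $\alpha$ at $y$, with $\kappa=(1-\alpha)(2-\alpha)$.*

## III. Limit Theory

### A. The Limiting Likelihood Problem

Fix $\alpha\in(0,1)$. Let $\Pi$ be a Poisson process of intervals $(u,v]\subset\mathbb R$ with intensity
$$\mu(du,dv)=(v-u)^{1-\alpha}\,du\,dv.$$
The log-likelihood $\sum_{S\in\Pi}\log G(S)$ diverges, but we can require that no local change increases it to first order. For a nondecreasing $G$, write $g(x)=G(x)-x$. Call a compactly supported $\varphi$ *feasible* for $G$ if $G+\epsilon\varphi$ is nondecreasing for some $\epsilon>0$.

**Definition 2 (NPMLE of $\Pi$).** A nondecreasing $G:\mathbb R\to\mathbb R$ is an NPMLE of $\Pi$ if $G(S)>0$ for all $S\in\Pi$,
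$$\limsup_{R\to\infty}\sum_{S\in\Pi,\ |S|\le R}\frac{\varphi(S)}{G(S)}\le0\quad\text{for all feasible }\varphi,\tag{2}$$
and, for some $c>0$, as $|x|\to\infty$,
$$g(x)=O(\log|x|),\qquad \int_0^xg=O(|x|^{1-c}).\tag{3}$$

Condition (3) fixes the additive constant, which the likelihood leaves free.

**Theorem 1 (Existence and Uniqueness).** *Let $0<\alpha<1$. Almost surely, $\Pi$ has an NPMLE $G$, unique up to its values at discontinuities. The process $g$ is stationary, and $G$ is almost surely continuous at $0$.*

We define $Z_\alpha=G(0)$.

### B. The Limit Law

**Theorem 2 (Universality).** *Assume that $f$ is positive and Lipschitz on $[0,1]$, and that the mechanism has index $\alpha\in(0,1)$ at $y\in(0,1)$ with constant $\kappa$. Then*
$$\left\{\frac{\kappa n}{f(y)^{2-\alpha}}\right\}^{1/(3-\alpha)}\big\{\hat F_n(y)-F(y)\big\}\ \xrightarrow{d}\ Z_\alpha.\tag{4}$$
*The Prokhorov distance between the two laws is $O(n^{-c})$ for some $c>0$.*

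**Remark 1 (Interpretation of Theorem 2).** In Example 1, the number of questions answered has a finite mean. Nevertheless, $q$ changes the shape of the limit law as well as its scale. In a mixed population, only the respondents most willing to continue matter to first order. Also, Example 2 with $\alpha=2q$ has the same limit law as Example 1, although it asks a single question.

**Remark 2 (Idea of the Proof).** We first bound the error up to a logarithmic factor. We then prove a locality property: two approximate maximizers that see the same intervals in a large window nearly coincide at its center. Applied to the sample sizes $n$ and $2n$, this makes the rescaled estimators a Cauchy sequence. Tightness, existence and uniqueness all come from this comparison.

### C. Shape of the Limit and Confidence Intervals

**Theorem 3 (Shape).** *For $0<\alpha<1$, the law of $Z_\alpha$ is symmetric and absolutely continuous. There are constants $c,C>0$, depending on $\alpha$, such that for all large $x$,*
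$$e^{-Cx^{3-\alpha}}\le\mathbb P(|Z_\alpha|>x)\le e^{-cx^{3-\alpha}}.\tag{5}$$

The tail exponent is $2$ for the Gaussian law and $3$ for Chernoff's law [5]. Hence $Z_\alpha$ is not a rescaling of either, nor of $Z_{\alpha'}$ for $\alpha'\ne\alpha$.

**Corollary 1 (Confidence Intervals).** *Under the assumptions of Theorem 2, split the respondents into a fixed number $m\ge2$ of equal groups and compute the NPMLE at $y$ in each. The interval from the smallest to the largest estimate contains $F(y)$ with probability tending to $1-2^{1-m}$. Its length is $O_p(n^{-1/(3-\alpha)})$.*

This is the hull construction of [6]. The corollary holds because, by Theorems 2 and 3, each of the independent estimates falls on either side of $F(y)$ with limiting probability $1/2$. Six groups give limiting coverage $31/32$, and none of $\alpha$, $\kappa$ and $f$ has to be estimated.

## IV. Related Literature

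*Interval privacy.* The framework and the progressive mechanism come from [1]. Wang and Ding [7] treat categorical data, where the model is finite-dimensional and the MLE is asymptotically normal.

*Interval censoring.* The NPMLE and its self-consistency equations go back to Turnbull [8]. Chernoff limits are proved in [2] for one inspection time and in [3] for two separated times. When two times have a density that is finite and positive on the diagonal, Groeneboom conjectured a Chernoff limit at rate $(n\log n)^{1/3}$; see [9], [10]. That setting corresponds to $\alpha=0$ and is not treated here. The absence of a limit law for more general inspection schemes is noted in [10], [11].

*Other nonstandard limits.* For current status data on a grid, Tang, Banerjee and Kosorok [12] find a different family between the Gaussian and Chernoff laws. For competing risks, Groeneboom, Maathuis and Wellner [13] define the limit through optimality conditions on the whole line, as we do. Both limits are driven by Gaussian noise.

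*Techniques.* The use of smooth functionals to control distant observations comes from [3], [14]. Our comparison argument draws on Moser's power test functions and on barrier arguments for nonlocal equations [15]. The description of a random splitting tree by records is due to Devroye [16].

## V. Conclusion and Further Remarks

For mechanisms of index $\alpha\in(0,1)$, the pointwise error of the NPMLE has a limit law that depends only on $\alpha$, up to an explicit scale. Our results do not cover progressive surveys with $q\ge1/2$, with a fixed cap on the number of rounds, or with stopping that depends on the private value. We also have no closed form for the density of $Z_\alpha$. We expect, but have not proved, that it approaches Chernoff's law as $\alpha\to0$ and the Gaussian law as $\alpha\to1$, after rescaling.

## Appendix

### Proof of Proposition 1

In Example 2, $h$ is the anchor density and $h_0(x)=h_1(1-x)=(2-\alpha)(1-x)^{1-\alpha}$. The conditions hold with $\beta=0$.

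For Example 1, first take a single value of $q$. Place a unit Poisson process on $(0,1)\times(0,\infty)$, call the second coordinate time, and split each interval at its earliest point. The measure $\nu$ gives weight $(1-q)q^k$ to each node at depth $k$ of the resulting tree.

Points $(u,s)$ and $(v,t)$ bound a node exactly when $(u,v)\times(0,s\vee t)$ is empty. Its depth is two plus the numbers of record-early points met when moving outward from $u$ and from $v$. Among $j$ points, the number of records has generating function $q(q+1)\cdots(q+j-1)/j!$. For a Poisson number of points with mean $x$, the generating function is therefore $M(x)=\mathbb Ee^{-x\xi}$, where $\xi\sim\mathrm{Beta}(1-q,q)$. Hence
$$h(u,v)=(1-q)q^2\int_0^\infty\!\!\int_0^\infty e^{-(v-u)(s\vee t)}M(us)M((1-v)t)\,ds\,dt.\tag{6}$$

The binomial series gives $\int_0^\infty e^{-rs}M(us)ds=r^{-q}(r+u)^{q-1}$. The one-sided version of (6) then yields $h_0(x)=h_1(1-x)=(1-q)qx^{-q}$. Since $(s+t)/2\le s\vee t\le s+t$, the Size condition holds with $\alpha=2q$ and $\beta=1-q$.

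As a function of the three lengths $u$, $v-u$ and $1-v$, the right side of (6) is decreasing in each and homogeneous of degree $-2$. This gives the Regularity condition.

Watson's lemma implies $M(x)=x^{q-1}/\Gamma(q)+O(x^{q/2-1})$ for all $x>0$. Also $\iint e^{-s\vee t}(st)^{q-1}ds\,dt=2\Gamma(2q)/q$. These give the Local condition with the stated constant.

For a mixture, the Regularity condition is preserved by sums. The largest $q$ dominates in the other two conditions, because $v(1-u)\ge(v-u)^2$. ∎

### Rescaling and Three Lemmas

Replacing $Y$ by $F(Y)$ preserves Definition 1 and changes $\kappa$ to $\kappa f(y)^{\alpha-2}$. Indeed, densities and lengths are multiplied by positive Lipschitz functions of the endpoints. So we assume $F(t)=t$ from now on.

Let $\delta=(\kappa n)^{-1/(3-\alpha)}$ and use the coordinate $x=(t-y)/\delta$. Put $G_n(x)=\{\hat F_n(y+\delta x)-y\}/\delta$. Let $N$ be the counting measure of the rescaled reports, and let $\mu_n=\mathbb EN$. When $\delta|u|$ and $\delta|v|$ are small,
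$$d\mu_n/d\mu=1+O\big((\delta|u|+\delta|v|)^\gamma\big).\tag{7}$$
Differentiating the log-likelihood gives
$$N[\varphi(S)/G_n(S)]\le0\quad\text{for all feasible }\varphi.\tag{8}$$

Call a configuration $N$ *$\ell$-regular* for an intensity $\mu'$ if
$$|N(\mathcal A)-\mu'(\mathcal A)|\le s\mu'(\mathcal A)+CJ\ell/s\tag{9}$$
for all $s\in(0,1]$, $J\ge1$, and $\mathcal A=\{u\in A,\ v\in B,\ |S|\in I\}$. Here $I$ is an interval and $A,B$ are unions of at most $J$ intervals.

**Lemma 1 (Counting).** *With probability $1-O(1/n)$, $N$ is $\log n$-regular for $\mu_n$. With probability $1-O(1/R)$, the intervals of $\Pi$ inside $[-R,R]$ are $\log R$-regular for $\mu$.*

We record some consequences of (9). Let $V$ denote total variation. For a compactly supported $a\ge0$, the number of components of $\{a>t\}$ integrates over $t$ to at most $V(a)$. Integrating (9) over level sets gives, for compactly supported $a,b$ and a monotone weight $0\le\omega\le1$ on an interval of lengths,
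$$\big|(N-\mu')[a(u)b(v)\omega]\big|\le s\,\mu'\big[|a(u)b(v)|\omega\big]+\frac{C\ell}{s}\big\{V(a)\|b\|_\infty+\|a\|_\infty V(b)\big\}.\tag{10}$$
For a function of one endpoint only, the braces are replaced by its variation.

A *shell* at scale $r$ is a set $\mathcal S_r=\{r<|S|\le r'\}$ with $r'\le2r$. Under $\mu$, the endpoints of its intervals have intensity $O(r^{2-\alpha})$. The same holds under $\mu_n$ at points $x$ with $\delta|x|$ small. Optimizing $s$ in (10) gives
$$\big|(N-\mu')[\varphi(S)/|S|;\mathcal S_r]\big|\lesssim r^{-\alpha/2}\{\ell\|\varphi\|_1V(\varphi)\}^{1/2}+\ell V(\varphi)/r.\tag{11}$$
If $|g|\le\lambda\le r/4$ at the endpoints involved, then also
$$N\Big[|\varphi(S)|\,\Big|\frac1{G(S)}-\frac1{|S|}\Big|;\mathcal S_r\Big]\lesssim\lambda r^{-\alpha}\|\varphi\|_1+\ell V(\varphi)/r.\tag{12}$$
Translation invariance gives $\mu[\varphi(S)/|S|;\mathcal S_r]=0$. We write $\|\varphi\|=\|\varphi\|_1+V(\varphi)$.

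**Lemma 2 (Preliminary Bounds).** *There are $A,b>0$ such that the following holds with probability $1-O(1/n)$, where $\Lambda_n=A(\log n)^{1/(3-\alpha)}$. For $|x|\le n^b$,*
$$|g_n(x)|\le\Lambda_n,\qquad\Big|\int_0^xg_n\Big|\lesssim\Lambda_n^2(1+|x|)^{1-(1-\alpha)/4}.$$
*For $4\Lambda_n\le R\le n^b$ and every feasible $\varphi$ supported in $[-R,R]$,*
$$N[\varphi(S)/G_n(S);|S|\le R]\lesssim\Lambda_n^2R^{-\alpha/2}\|\varphi\|.$$

**Lemma 3 (Locality).** *For each $c_0\in(0,(1-\alpha)/4]$ there is $c>0$ such that the following holds for large $R$, with $\Lambda=\log^2R$. Suppose that on $[-2R,2R]$ the configuration $\Pi$ is $\log R$-regular, and that nondecreasing $G_1,G_2$ satisfy there*
$$G_i(S)>0\ \ (S\in\Pi),\qquad|g_i|\le\Lambda,\qquad\Big|\int_0^xg_i\Big|\le\Lambda(1+|x|)^{1-c_0}.$$
*Suppose also that $\Pi[\varphi(S)/G_i(S);|S|\le R]\le\Lambda R^{-\alpha/2}\|\varphi\|$ whenever $\varphi$ is feasible for $G_i$ and supported in $[-R,R]$. Then*
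$$\int_{-R^c}^{R^c}|G_1-G_2|\le R^{-c}.$$

### Proof of Theorems 1 and 2

*Uniqueness.* By Borel–Cantelli, $\Pi$ is almost surely regular on all large dyadic windows. Suppose that $|g(x)|\lesssim\log(2+|x|)$ on $[-2R',2R']$. Summing (11) and (12) over shells shows, for large $R$ and $\varphi$ supported in $[-R,R]$, that
$$\big|\Pi[\varphi(S)/G(S);R<|S|\le R']\big|\lesssim R^{-\alpha/2}(\log R)\|\varphi\|,\tag{13}$$
uniformly in $R'$. So any two NPMLEs of $\Pi$ satisfy the hypotheses of Lemma 3 for all large $R$. They therefore agree almost everywhere.

*Coupling.* Decrease $b$ so that the error in (7) is $O(n^{-b})$ on $[-n^b,n^b]$, and put $R_n=n^{b/10}$. The restrictions of $N$ and $\Pi$ to intervals inside $[-2R_n,2R_n]$ are within total variation distance
$$O(R_n^6/n+R_n^3n^{-b})=O(1/R_n).$$
The first term comes from Poisson approximation and the second from the difference of intensities. We can thus construct all samples on a space carrying one $\Pi$, so that for each $n$ the restrictions agree with probability $1-O(1/R_n)$.

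For $n\le n'\le2n$, apply Lemmas 2 and 3 to $G_n$ and $G_{n'}$ at scale $R_n$. With probability $1-O(n^{-c})$, their $L^1$ distance on $[-n^c,n^c]$ is at most $n^{-c}$. Both bounds are summable along powers of two. Hence $G_{2^j}$ converges almost surely in $L^1_{\rm loc}$ to a nondecreasing $G$, and for every $n$,
$$\int_{-n^c}^{n^c}|G_n-G|\lesssim n^{-c}\quad\text{with probability }1-O(n^{-c}).\tag{14}$$

*Existence.* Given $x$, compare with the estimator whose dyadic sample size $n$ satisfies $n^c\asymp|x|$ and $n^c\ge2|x|$. Lemma 2 and monotonicity show that $G$ satisfies (3). They also show that almost surely $|g_{2^j}(x)|\lesssim\log(2+|x|)$ for $|x|\le2R_{2^j}$, uniformly in large $j$. By Lemma 2 and (13), for each fixed large $R$ and all large $j$,
$$\Pi[\varphi_j(S)/G_{2^j}(S);|S|\le R]\lesssim R^{-\alpha/2}(\log R)\|\varphi_j\|\tag{15}$$
whenever $\varphi_j$ is feasible for $G_{2^j}$ and supported in $[-R,R]$.

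By Helly's theorem, a subsequence converges at every point. Take its limit as the version of $G$. Let $H$ be nondecreasing and equal to $G$ outside $(-B,B)$. Define $H_j=G_{2^j}$ outside this interval. Inside it, let $H_j$ be $H$ clipped to $[G_{2^j}(-B),G_{2^j}(B)]$. Then $\varphi_j=H_j-G_{2^j}$ is feasible, has bounded norm, and tends pointwise to $H-G$.

The sum in (15) involves a fixed finite set of intervals, and each term is at least $-1$. Taking $B$ large and $H$ linear on $[-B,B]$ shows that $G(S)>0$ for every $S\in\Pi$ inside $(-B,B)$. For general $H$, let $j\to\infty$ and then $R\to\infty$ to obtain (2).

By Example 2, a mechanism exists for each $\alpha$, so existence is proved. By uniqueness, $G$ is determined by $\Pi$ and does not depend on the mechanism. Uniqueness also shows that $G(\cdot+x)-x$ is the NPMLE of the shifted process. Thus $g$ is stationary. Since $G$ has countably many discontinuities, it is almost surely continuous at $0$.

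*Convergence at the point.* Lemma 2, (14) and monotonicity give $\mathbb P(|G(0)|>\Lambda_n+2)\lesssim n^{-c}$. This is the upper bound in (5). In particular $g(0)$ is integrable, so $\mathbb E\{G(\eta)-G(-\eta)\}=2\eta$. On the event in (14), monotonicity gives
$$|G_n(0)-G(0)|\le G(\eta)-G(-\eta)+Cn^{-c}/\eta.$$
Take $\eta=n^{-c/2}$ and apply Markov's inequality. The difference is $O(n^{-c/4})$ with probability $1-O(n^{-c/4})$. ∎

### Proof of Theorem 3

*Symmetry.* The function $-G(-x)$ is the NPMLE of the reflected process, which has the same law as $\Pi$.

*Density.* Suppose that $G$ is not constant on any neighborhood of $0$. For $0<\eta<x<1$, the function
$$\varphi(t)=-\frac{G(t\wedge\eta)-G(-\eta)}{G(\eta)-G(-\eta)}\,\mathbf 1\{-\eta\le t\le x\}$$
is feasible and has bounded norm. Let $\chi_x$ be the indicator of $(0,x]$. Almost surely $0$ is not an endpoint in $\Pi$. Letting $\eta\to0$ in (2), with (13), gives
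$$\lim_{R\to\infty}\Pi[\chi_x(S)/G(S);|S|\le R]\ge0.$$
For small $x$ only long intervals contribute, and for them $|1/G(S)-1/|S||\le|S|^{\alpha/2-2}$ by (3). Hence $X(x)\ge-X'(x)$ for all small $x$, where
$$X(x)=\lim_{R\to\infty}\Pi[\chi_x(S)/|S|;1<|S|\le R],\qquad X'(x)=\Pi\big[|\chi_x(S)|\,|S|^{\alpha/2-2};|S|>1\big].$$

On $[0,1]$, $X'$ is a subordinator without drift, so $X'(x)/x\to0$ almost surely [17, Thm. 43.20]. The process $X$ is a Lévy process with Lévy density $|t|^{\alpha-3}$ on $|t|<1$. It has unbounded variation, so $\liminf_{x\downarrow0}X(x)/x=-\infty$ almost surely [17, Thm. 47.1]. Our supposition therefore has probability zero.

By stationarity, $g$ has slope $-1$ on an open set of full measure. For a Lebesgue null set $B$, it follows that
$$\mathbb P(Z_\alpha\in B)=\mathbb E\,\mathrm{Leb}\{x\in[0,1]:g(x)\in B\}=0.$$

*Tails.* The upper bound was proved above. For large $\lambda$, let $E$ be the event that $|g(x)|\le\lambda(1+|x|/\lambda)^{\alpha/2}$ for all $x$. Let $\psi$ be the tent with slope $1$ on $[-\lambda,3\lambda]$ and slope $-1$ on $[3\lambda,7\lambda]$, and put $\varphi=\psi\circ G$.

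On $E$, this function is feasible, with $\|\varphi\|_1\lesssim\lambda^2$ and $V(\varphi)\lesssim\lambda$. It is supported in $[-s,s]$, where $s$ is a large constant multiple of $\lambda$. The ratio $\varphi(S)/G(S)$ is always at least $-1$, and equals $1$ for $S\subset[0,\lambda]$.

Let $E'$ be the event on which both of the following hold:

- The intervals longer than $s$ are regular on every dyadic window containing $[-s,s]$.
- At most $C\lambda^{3-\alpha}$ intervals lie in $[-2s,2s]$ without lying in $[0,\lambda]$.

Then $\mathbb P(E')\ge1/2$, and $E'$ is independent of the number $M$ of intervals inside $[0,\lambda]$. On $E\cap E'$, (11) and (12) bound the contribution to (2) of intervals longer than $s$ by $C\lambda^{3-\alpha}$ in absolute value. So (2) forces $M\le C_1\lambda^{3-\alpha}$ on this event.

Now $M$ is Poisson with mean of order $\lambda^{3-\alpha}$. Therefore
$$\mathbb P(E^c)\ge\tfrac12\mathbb P(M>C_1\lambda^{3-\alpha})\ge e^{-C_2\lambda^{3-\alpha}}.$$
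Monotonicity and stationarity, applied on the grid $(\lambda/4)\mathbb Z$, give
$$\mathbb P(E^c)\le\sum_{j\in\mathbb Z}\mathbb P\big\{|Z_\alpha|>(\lambda/4)(1+|j|/4)^{\alpha/2}\big\}.$$
By the upper bound in (5), the terms with $|j|$ above a large constant sum to at most $e^{-2C_2\lambda^{3-\alpha}}$. Each remaining term is at most $\mathbb P(|Z_\alpha|>\lambda/4)$. This proves the lower bound. ∎

## Supplementary Document

### S1. Proof of Lemma 1

We use the relative deviation inequality of Vapnik and Chervonenkis [18, Thm. 5.1]. Let $P_n$ be the empirical law. For a class of sets with shatter coefficient $\mathbb S$, with probability at least $1-2\eta$, every set in the class satisfies
$$|P_n(\mathcal A)-P(\mathcal A)|\le2\sqrt{\{P_n(\mathcal A)\vee P(\mathcal A)\}\,\frac{\log\mathbb S(2n)+\log(4/\eta)}{n}}.$$
The sets in (9) have $\mathbb S(2n)\le(2n+1)^{4J+2}$. Take $\eta=n^{-J}$, sum over $J$, and use the arithmetic–geometric mean inequality.

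For $\Pi$, condition on the number of intervals in $[-R,R]$. Its mean $M$ is of order $R^{3-\alpha}$, and with probability $1-O(1/R)$ it is within $C\sqrt{M\log R}$ of $M$. This changes the conditional mean of $\Pi(\mathcal A)$ by at most $C\sqrt{\mu(\mathcal A)\log R}$. ∎

### S2. A Comparison Inequality

The following deterministic inequality is used for both Lemma 2 and Lemma 3.

**Lemma 4.** *Let $p\ge2$, $0<\zeta\le\Lambda$, $12\Lambda\le\rho\le r\le R/2$, and $0\le s\le\rho$. On $[-2R,2R]$, let $N$ be $\ell$-regular for an intensity $\mu'\asymp\mu$. Let $G_1,G_2$ be nondecreasing, with $|g_i|\le\Lambda$ on this window and $G_i(S)>0$ for the intervals of $N$ in it. Assume that $\int_I(G_1-G_2)\le\zeta\rho/2$ for every interval $I\subset[-4r,4r]$ of length $\rho$. On the window, define*
$$K=\zeta+2\Lambda\min(|G_2|/r,1),\qquad w=G_1-G_2-K,\qquad\varphi=w_+^p,$$
*and extend $\varphi$ by zero. Then $\varphi$ is supported in $[-2r,2r]$, with $\|\varphi\|_1\lesssim\Lambda^pr$ and $V(\varphi)\lesssim\Lambda^{p-1}r$. For every interval $S$,*
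$$-C\Lambda^{p-1}G_2(S)\le\varphi(S)\le C\Lambda^{p-1}G_1(S).\tag{16}$$
*Moreover, with $T=N[\varphi(S)\{1/G_2(S)-1/G_1(S)\};s<|S|\le R]$,*
$$\int\varphi\lesssim\frac{\rho^\alpha}{\zeta}T_++r\Big\{\frac{\Lambda^2}{\zeta}\Big(\frac\rho r\Big)^\alpha\Big\}^p+\frac{\ell\Lambda^pr}{\zeta\rho^{2-\alpha}}.\tag{17}$$

*Proof.* If $|x|\ge r+\Lambda$, then $K>2\Lambda$ and $w<0$. This gives the support. The function $G_2+K$ is nondecreasing, with increments at most $7/6$ times those of $G_2$. The norm bounds and (16) follow, since $t\mapsto t_+^p$ is nondecreasing and $C\Lambda^{p-1}$-Lipschitz on the range of $w$.

The term of $T$ belonging to $S$ is
$$T_S=\frac{\varphi(S)\{w(S)+K(S)\}}{G_1(S)G_2(S)}.$$
Write $\varphi(S)=m_Sw(S)$, where $0\le m_S\le p\{w_+(u)^{p-1}+w_+(v)^{p-1}\}$. We claim that
$$T_S\ge\frac{\varphi(S)w(S)}{2G_1(S)G_2(S)}-m_S\frac{K(S)^2}{G_2(S)^2}.\tag{18}$$
If $|w(S)|\ge2|K(S)|$, this holds even without the last term. Otherwise $G_1(S)\ge G_2(S)-3|K(S)|\ge G_2(S)/2$, and (18) follows from $t(t+k)\ge(t^2-k^2)/2$.

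We have $|K(S)|/G_2(S)\lesssim\Lambda/(r\vee|S|)$. Apply (10) to $\{|S|\le r\}$ and to each larger shell. The subtracted terms in (18) sum to at most
$$C\Lambda^2r^{-\alpha}\int w_+^{p-1}+C\ell\Lambda^p/r.$$

The first term on the right of (18) is nonnegative. For $\rho<|S|\le2\rho$, it is at least $c\rho^{-2}\varphi(u)w_-(v)$. By assumption, $\int_{u+\rho}^{u+2\rho}w_-\ge\zeta\rho/2$ on the support of $\varphi$. So (10), with $w_-$ restricted to $[-4r,4r]$, bounds the sum of these terms below by
$$c\zeta\rho^{-\alpha}\int w_+^p-C\ell\Lambda^pr\rho^{-2}.$$
Combine the two bounds and multiply by $\rho^\alpha/\zeta$. Then (17) follows from Young's inequality $\eta t^{p-1}\le t^p/2+C\eta^p$, integrated over $[-2r,2r]$. ∎

### S3. Proof of Lemma 3

Put $\sigma=c_0/2$ and fix $p>6/(\sigma\alpha)$. Apply Lemma 4 with
$$r=R^{\alpha/8},\qquad\rho=r^{1-\sigma},\qquad\zeta=r^{-\sigma\alpha/2},\qquad s=0.$$
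Its hypothesis on averages holds because $\Lambda r^{1-c_0}=o(\zeta\rho)$. By (16), $\varphi$ is feasible for $G_2$ and $-\varphi$ is feasible for $G_1$. Hence $T\lesssim\Lambda^{p+1}r^{-3}$.

Up to powers of $\log R$, the three terms in (17) are at most $r^{-2}$, $r^{-2}$ and $r^{\alpha-1+2\sigma}$. Thus $\int w_+^p\le r^{-(1-\alpha)/2}$ for large $R$. For $W\ge1$, Hölder's inequality gives
$$\int_{-W}^W(G_1-G_2)_+\lesssim W\Big\{\zeta+\frac{\Lambda(W+\Lambda)}r+r^{-(1-\alpha)/(2p)}\Big\}.$$
Take $W=R^c$ with $c$ small, and repeat with $G_1$ and $G_2$ exchanged. ∎

### S4. The Information Equation

Sections S4 and S5 use the unscaled coordinate on $[0,1]$, with $\bar x=x(1-x)$. Let $k(x,dt)$ have density $h(x\wedge t,x\vee t)/|x-t|$, an atom $h_0(x)/x$ at $0$, and an atom $h_1(x)/(1-x)$ at $1$. Put
$$L\varphi(x)=\int\{\varphi(x)-\varphi(t)\}\,k(x,dt).$$
By (1), the densities of left and right endpoints under $\nu$ agree. They are continuous by the Regularity condition, so for every $x\in(0,1)$,
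$$\int(t-x)\,k(x,dt)=0.\tag{19}$$

**Lemma 5.** *Let $\epsilon\in(0,1)$, and let $\psi$ be locally Lipschitz with $|\psi|\le1$ and $|\bar x\psi'|\le1$. Then $L\varphi=\psi$ has a solution with $\varphi(0)=\varphi(1)=0$ and $|\varphi'|\le C_\epsilon\bar x^{-\epsilon}$.*

*Proof.* Let $d(x,t)=|\operatorname{logit}x-\operatorname{logit}t|$ and $B(x)=\bar x^{1-\epsilon}$. With $z=\bar t/\bar x$,
$$B(x)+B'(x)(t-x)-B(t)=B(x)\Big[\epsilon+(1-\epsilon)z-z^{1-\epsilon}+(1-\epsilon)\frac{(t-x)^2}{\bar x}\Big].$$
This is nonnegative. If $d(x,t)\ge1$, then $|t-x|\ge1/10$ or $|\log z|\ge1/2$, and it is at least $c\{B(x)+B(t)\}$.

Define $Q(x)=\int_{d\ge1}\{B(x)+B(t)\}k(x,dt)$. The Size condition gives $Q\gtrsim1+B\bar x^{-\alpha-\beta}$. Since $|x-t|\asymp\bar x\,d(x,t)$ for $d\le2$, it also gives, for $\theta\le1$,
$$B(x)\int_{d\le\theta}d(x,t)\,k(x,dt)\lesssim\theta^{1-\alpha}Q(x),\qquad\int_{d>\theta}\{B(x)+B(t)\}k(x,dt)\lesssim\theta^{-\alpha}Q(x).\tag{20}$$

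Let $L_\eta$ retain only the jumps with $d>\eta$. By (19) and (20), $L_\eta B\ge cQ$ for all small $\eta$. Write $L_\eta=m_\eta(I-T_\eta)$, where $m_\eta$ is the total rate of the retained jumps and $T_\eta$ is a Markov kernel. By (20), $T_\eta B\le(1-c\eta^\alpha)B$.

The Neumann series therefore solves $L_\eta\varphi=\psi$ uniquely among functions that are $O(B)$. Comparing it with the series for $B$ shows, for such functions, that
$$|L_\eta\varphi|\le Q\quad\Longrightarrow\quad|\varphi|\le CB,\tag{21}$$
with $C$ independent of $\eta$.

Let $\varphi$ be this solution. Let $\Phi_z$ be translation by $z$ in the logit coordinate, and put $\varphi_z=\varphi\circ\Phi_z$. Define the finite number
$$M=\sup_{x,\ \eta\le|z|\le1}\frac{|\varphi_z(x)-\varphi(x)|}{|z|B(x)}.$$
The map $\Phi_z$ preserves $d$ and changes lengths by a factor of at most $e^{|z|}$. By the Regularity condition, it changes $k$ by a factor $e^{O(|z|)}$. Hence, for $|z|\le1$ and $\theta\le1$,
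$$|L_\eta(\varphi_z-\varphi)(x)|\lesssim|z|\Big\{1+\int_{d>\eta}|\varphi_z(x)-\varphi_z(t)|k(x,dt)\Big\}\lesssim|z|(\theta^{-\alpha}+M\theta^{1-\alpha})Q(x).$$
By (21), $M\le C(\theta^{-\alpha}+M\theta^{1-\alpha})$. A small fixed $\theta$ gives $M\lesssim1$. Applying (21) again gives $|\varphi_z-\varphi|\lesssim|z|B$ for all $|z|\le1$, that is, $|\varphi'|\lesssim\bar x^{-\epsilon}$.

Finally, let $\eta\to0$ and use the Arzelà–Ascoli and dominated convergence theorems. ∎

### S5. Global Estimates

Let $\ell=\log n$ and $e(t)=\hat F_n(t)-t$. Let $\Omega_n$ be the event that the sample is $\ell$-regular and every reported interval has length at least $n^{-3}$. Since $\nu$ is finite, $\mathbb P(\Omega_n)=1-O(1/n)$.

**Lemma 6.** *On $\Omega_n$, we have $\|e\|_2^2\lesssim\ell^3n^{-1/2}$ and $\|e\|_\infty\lesssim\ell n^{-1/6}$. For each $\epsilon>0$ and all $\psi$ as in Lemma 5, we also have $|\int\psi e|\le C_\epsilon n^{-1/2+\epsilon}$.*

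*Proof.* Let $\theta=n^{-1/2}$. Call $S$ long if $|S|>\theta$, and short otherwise. For small $\epsilon\ge0$, direct integration of the Size condition gives $\nu[|S|^{-\epsilon}]<\infty$ and
$$\nu[|S|^{-\epsilon};v\le t]\lesssim t^{1/2-\epsilon},\qquad\nu[1/|S|;t\in S]\lesssim\bar t^{\,-1/2},$$
along with the reflected bounds. With $\sigma(t)=(\bar t\vee\theta)^{-1/2}$, it follows that
$$\nu[1/|S|;t\in S,\text{ long}]\lesssim\sigma(t),\qquad\nu[|S|^{-\epsilon};t\in S,\text{ short}]\lesssim\theta^{1-\epsilon}\sigma(t).\tag{22}$$

*Mass near the boundary.* Put $D(t)=P_n[1/\hat F_n(S);t\in S]-1$. Optimality gives $-1\le D\le0$, with $D=0$ almost everywhere under $d\hat F_n$. For $\theta\le t\le1/8$, integrate $D+1$ against $d\hat F_n$ over $(0,t]$ and use $D(2t)\le0$. This gives
$$\hat F_n(t)\le P_n\{v<2t\}+\hat F_n(t)\big(1-P_n\{t\le u<2t\le v\}\big).$$
By (9), the first empirical probability is $O(t^{3/2})$ and the second is at least $ct$. Thus $\hat F_n(t)\lesssim t^{1/2}$. With the reflected bound, we obtain $\int\sigma\,|de|\lesssim\ell$.

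*Fluctuations.* Applying (10) and (22) on each shell gives
$$\big|(P_n-P)[|S|^{-1};t\in S,\text{ long}]\big|\lesssim\ell^2\theta\sigma(t),\qquad\big|(P_n-P)[|S|^{-2};x,t\in S,\text{ long}]\big|\lesssim\frac{\ell^2\theta\sigma(t)}{|x-t|\vee\theta}.\tag{23}$$

*The $L^2$ bound.* Put $z=\hat F_n(S)/|S|$. We have $\int_0^1|D|=1-P_n[1/z]$ and
$$1/z=1-(z-1)+(z-1)^2/z.\tag{24}$$
Consequently,
$$\mathcal E:=\int_0^1|D|+P_n[(z-1)^2/z;\text{long}]+P_n[1/z;\text{short}]=P_n[z-1;\text{long}]+P_n\{\text{short}\}.$$
By (1), $P[z-1;\text{long}]=-\nu[e(S);\text{short}]\le C\theta$. Also $P_n\{\text{short}\}\lesssim\theta$. Integrating the first bound in (23) against $de$ now gives $\mathcal E\lesssim\ell^3\theta$.

We have $(z-1)^2/z\ge e(S)^2$, and $e(S)^2$ is the double integral of $\mathbf 1\{x,t\in S\}$ against $de\,de$. So (9) gives $P[e(S)^2;\text{long}]\lesssim\ell^3\theta$. The intervals $(0,v]$ control $\int_{1/8}^{7/8}e^2$. Interior intervals of length at least $1/4$ extend the bound to $[0,1]$. Monotonicity of $\hat F_n$ then gives $\|e\|_\infty^3\le3\|e\|_2^2$.

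*Smooth averages.* Take $\varphi$ from Lemma 5 with a small $\epsilon$, and put $\xi=\varphi(S)/|S|$. Then $|\xi|\lesssim|S|^{-\epsilon}$, and
$$|P_n[\xi/z]|=\Big|\int D\,d\varphi\Big|\lesssim n^\epsilon\mathcal E+n^{\epsilon-1}.$$
By (24) and the bound on $\mathcal E$,
$$P_n[\xi(z-1);\text{long}]=P_n[\xi;\text{long}]+O(n^{3\epsilon}\ell^3\theta).$$
Integrating (23) against $d\varphi$ and against $d\varphi\,de$ lets us replace $P_n$ by $P$ on both sides, with the same error. By (22), we can then restore the short intervals.

Finally, $P[\xi]=0$ by (1), while
$$P[\xi(z-1)]=\nu[\varphi(S)e(S)/|S|]=\int e\,L\varphi=\int e\psi.$$
Since $\epsilon$ was arbitrarily small, the lemma follows. ∎

### S6. Proof of Lemma 2

We work on $\Omega_n$, with $n$ large, and return to the rescaled coordinate. Write $G=G_n$ and $g=g_n$. Put
$$a=\frac{\min(\alpha,1-\alpha)}{100},\qquad b=\frac{a\min(\alpha,\gamma)}4,\qquad R_0=\frac{n^{-a}}\delta,\qquad R_*=\frac{n^{-2a}}\delta.$$
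We use $\delta\lesssim n^{-1/3}$ and $n^{-1/2}/\delta\lesssim n^{-(1-\alpha)/6}$. Within distance $2\ell^2R_0$ of the origin, the error in (7) is $O(n^{-2b})$.

Call $(x_0,\lambda)$ *admissible* if
$$|x_0|\le\ell^2R_0,\qquad\ell^{1/(3-\alpha)}\le\lambda\le n^{-1/7}/\delta,\qquad|g|\le\lambda\text{ within }4R_0\text{ of }x_0.$$
Steps 1–3 concern such a pair and functions $\varphi$ supported within $R_0$ of $x_0$. Write $\|\varphi\|_{(r)}=\|\varphi\|_1/r+V(\varphi)$.

**Step 1: Very long intervals.** We show that for $1\le r\le R_*$,
$$\Big|N\Big[\varphi(S)\Big\{\frac1{|S|}-\frac1{G(S)}\Big\};|S|>R_0\Big]\Big|\lesssim n^{-2b}\lambda r^{1-\alpha}\|\varphi\|_{(r)}.\tag{25}$$
By decomposition into level sets and by symmetry, it suffices to treat intervals $S$ whose left endpoint lies in an interval $I$ of length at most $R_0/8$. Use unscaled units for the moment, and put $\rho_0=n^{-a}$.

The expectation of $1/|S|-1/\hat F_n(S)$ under $P$ over these $S$ is
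$$\int_Idx\int_{t>x+\rho_0}\big\{e(t)-e(x)+O\big(\rho_0^{-1}(e(x)^2+e(t)^2)\big)\big\}\,k(x,dt).$$
The terms in $e(x)$ contribute $O(\lambda\delta\rho_0^{-\alpha})$ to the inner integral. Split the term $e(t)$ with a Lipschitz cutoff between distances $\rho_0$ and $2\rho_0$. The nearer part obeys the same bound. By Lemma 6 and the Regularity condition, the farther part and the term in $e(t)^2$ are $O(\rho_0^{-3}n^{-1/2+a})=O(\delta)$. The expectation is therefore $O(|I|\lambda\delta\rho_0^{-\alpha})$.

For the fluctuation, let $x_1=\inf I$ and expand
$$\frac1{\hat F_n(S)}=\sum_{j\ge0}\frac{\{\hat F_n(u)-\hat F_n(x_1)\}^j}{\{\hat F_n(v)-\hat F_n(x_1)\}^{j+1}}.$$
Since $\|e\|_\infty=o(\rho_0)$, the $j$th term is at most $2^{1-j}/\rho_0$. It is a product of monotone functions of $u$ and $v$. So (10) bounds the fluctuation by $C\rho_0^{-1}\{(|I|\ell/n)^{1/2}+\ell/n\}$. The same bound holds for $1/|S|$.

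To return to rescaled units, multiply by $n\delta$ and replace $|I|$ by $\delta|I|$. The total is at most a constant times
$$\lambda R_0^{-\alpha}|I|+n^a\ell\,\delta^{\alpha/2}(1+|I|^{1/2})\lesssim n^{-2b}\lambda r^{1-\alpha}(1+|I|/r).$$
Here we used $r/R_0\le n^{-a}$ and $\delta^{\alpha/2}r^{\alpha-1/2}\le\delta^{\min(\alpha,1-\alpha)/2}$. This proves (25).

**Step 2: All long intervals.** For $4\le s/\lambda\le n^b$,
$$\big|N[\varphi(S)/G(S);|S|>s]\big|\lesssim\lambda^{2-\alpha}(\lambda/s)^{\alpha/2}\|\varphi\|_{(\lambda)}.\tag{26}$$
Indeed, (1) and (7) give
$$\mu_n[\varphi(S)/|S|;|S|>s]=-\mu_n[\varphi(S)/|S|;|S|\le s]=O(n^{-2b}s^{1-\alpha}\|\varphi\|_1).$$
Add (11) over all shells beyond $s$, (12) over the shells between $s$ and $R_0$, and (25) with $r=\lambda$. Since $\ell\le\lambda^{3-\alpha}$, each contribution satisfies (26).

**Step 3: Local averages.** We show that every interval $I$ within $R_0/4$ of $x_0$, with $1\le|I|/\lambda\le n^b$, satisfies
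$$\Big|\int_Ig\Big|\lesssim\lambda|I|\,(\lambda/|I|)^{(1-\alpha)/4}.\tag{27}$$

Let $\Theta$ be an even Schwartz function whose Fourier transform equals $1$ near zero, and put $\Theta_r=r^{-1}\Theta(\cdot/r)$. The operator
$$\mathcal L\phi(x)=\int\{\phi(x)-\phi(t)\}|x-t|^{-1-\alpha}dt$$
has symbol $c|\xi|^\alpha$. Hence $\mathcal L\phi=\Theta-\Theta_2$ has a Schwartz solution $\phi$.

For $x\in I$ and $\lambda\le r\le R_*$, let $\phi_r$ be $\phi((\cdot-x)/r)$, smoothly cut off at distance $R_0/2$ from $x$. The errors due to this cutoff are smaller than any power of $n$. Put
$$\Delta=\lambda r^{1-\alpha}\{(\lambda/r)^{(1-\alpha)/2}+n^{-2b}\},$$
and note that $\Delta\ge\lambda^{2-\alpha}$.

Both $\phi_r\circ G$ and its negative are feasible, so (8) holds with equality for this function. An interval with $|S|\le4\lambda$ contributes at most $Cr^{-1}(1+|u-x|/r)^{-2}$ in absolute value. By (10), these contributions sum to $O(\lambda^{2-\alpha})$. Also $\|\phi_r\circ G-\phi_r\|_{(\lambda)}\lesssim1$, so (26) gives
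$$N[\phi_r(S)/G(S);|S|>4\lambda]=O(\Delta).\tag{28}$$

For $|S|>R_0$, replace $1/G(S)$ by $1/|S|$, using (25). For the remaining intervals in (28), expand
$$\frac1{G(S)}=\frac1{|S|}-\frac{g(S)}{|S|^2}+O\Big(\frac{\lambda^2}{|S|^3}\Big).$$
We use $\phi_r(S)=\int\mathbf 1\{t\in S\}\,d\phi_r(t)$, where $V(\phi_r)\lesssim1$. For $s\ge\lambda$, the intervals of $\mathcal S_s$ containing $t$ have mass $O(s^{3-\alpha})$ under both $\mu_n$ and $N$. There are three contributions.

- *The term $1/|S|$.* By (1), its mean is minus the mean over $|S|\le4\lambda$, which is $O(\lambda^{2-\alpha})$. A shell with $s\le r$ has fluctuation $O((\ell s^{1-\alpha})^{1/2})$ by (10). For $s>r$, use (11). The total is $O(\lambda^{2-\alpha}+(\ell r^{1-\alpha})^{1/2})=O(\Delta)$.
- *The remainder.* A shell contributes $O(\lambda^2s^{-\alpha})$, and the sum is $O(\lambda^{2-\alpha})$.
- *The linear term.* For fixed $t$ and $s$, apply (10) with $g$ restricted to $[t-2s,t)$ or $[t,t+2s]$. These restrictions have variation $O(s)$. The fluctuation is $O(s^{-\alpha/2}(\lambda\ell)^{1/2}+\ell/s)$, and the sum over shells is $O(\lambda^{2-\alpha})$.

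Thus (28) implies
$$\mu_n[\phi_r(S)g(S)/|S|^2;\ 4\lambda<|S|\le R_0]=O(\Delta).$$
Let $\tilde g$ equal $g$ within $4R_0$ of $x_0$, and zero elsewhere. Replacing $\mu_n$ by $\mu$ costs $O(n^{-2b}\lambda r^{1-\alpha})$. With $\tilde g$ in place of $g$, restoring the shorter and longer intervals costs $O(\lambda^{2-\alpha}+\lambda rR_0^{-\alpha})$. Hence $\int\tilde g\,\mathcal L\phi_r=O(\Delta)$, that is,
$$|(\Theta_r-\Theta_{2r})*\tilde g(x)|\lesssim\lambda\{(\lambda/r)^{(1-\alpha)/2}+n^{-2b}\}.$$

At a scale $r\asymp R_*$, Lemma 6 gives $|\Theta_r*\tilde g(x)|\lesssim n^{5a-1/2}/\delta\lesssim n^{-2b}$. Summing over dyadic scales yields
$$|\Theta_r*\tilde g(x)|\lesssim\lambda\{(\lambda/r)^{(1-\alpha)/2}+n^{-b}\}.$$
Since $\|\mathbf 1_I-\mathbf 1_I*\Theta_r\|_1\lesssim r$, the choice $r=(\lambda|I|)^{1/2}$ proves (27).

**Step 4: The uniform bound.** Suppose that $|g|>A\ell^{1/(3-\alpha)}$ at some point of $[-4R_0,4R_0]$. As long as possible, move to a point within $4R_0$ where $|g|$ is more than twice as large. By Lemma 6 this stops after $O(\ell)$ moves, at a point $x_0$ such that $(x_0,\lambda)$ is admissible with $\lambda=2|g(x_0)|$.

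Translate both coordinates so that $x_0=0$, and assume first that $g(0)>0$. Fix $p\ge2$ with $\alpha p>1$. Apply Lemma 4 with $G_1=G$, $G_2(x)=x$, and
$$\Lambda=\lambda,\quad\zeta=\lambda/8,\quad\rho=A_1\lambda,\quad r=A_2\lambda,\quad s=\lambda/A_3,\quad R=A_3\lambda.$$
The constants $A_1,A_2,A_3,A$ are chosen large, in this order. By (27), the hypothesis on averages holds for large $A_1$.

Monotonicity gives $w\ge\lambda/8$ on $[0,\lambda/8]$. The left side of (17) is therefore at least $(\lambda/8)^{p+1}$. After division by $\lambda^{p+1}$, the second term on the right is $O(A_1^{\alpha p}A_2^{1-\alpha p})$, which is small for large $A_2$. The third is $O(A_2\ell/\lambda^{3-\alpha})$, which is small for large $A$.

It remains to bound $T$. Since $-\varphi$ is feasible, (8) gives
$$T\le N[\varphi(S)/|S|;s<|S|\le R]+N[\varphi(S)/G(S);|S|\le s]+N[\varphi(S)/G(S);|S|>R].$$
Bound the first sum by (7) and (11), the second by (16) and (9), and the third by (26). The result is
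$$\frac{T}{\lambda^{p+2-\alpha}}\le CA_2\big(A_3^{\alpha-2}+A_3^{-\alpha/2}\big)+C(A_2,A_3)\big\{(\ell/\lambda^{3-\alpha})^{1/2}+n^{-2b}\big\}.$$
For large $A_3$, $A$ and $n$, the first term in (17) is thus also an arbitrarily small multiple of $\lambda^{p+1}$. This is a contradiction. If $g(0)<0$, exchange $G_1$ and $G_2$ and use $[-\lambda/8,0]$; the estimates are the same.

We conclude that $(0,\Lambda_n)$ is admissible, which gives the bound on $|g_n|$. The bound on its integral follows from (27), and is immediate when $|x|<\Lambda_n$. The last assertion of Lemma 2 follows from (8) and (26). ∎
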